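# Representatives and stabilizers of k-sets in time quasipolynomial in k and polynomial in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning by isomorphism requires, at each node of an enumeration tree, the stabilizer and an orbit representative of a set of $k$ variables out of $n$. We show that the stabilizer and a canonical representative can be computed deterministically in time $2^{(\log k)^{O(1)}}n^{O(1)}$, for every permutation group. The time is thus polynomial for $k\le 2^{(\log n)^\delta}$, where $\delta>0$ is an absolute constant. Earlier general bounds give polynomial time for $k=O(\log n)$. The representative need not be the lexicographically smallest one. The proof uses published consequences of the classification of finite simple groups. Applications to isomorph-free enumeration and to code equivalence are given.

**Key words.** isomorphism pruning – canonical form – set stabilizer – permutation group

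## 1. Introduction

Let $G$ be a group of permutations of $I^n=\{1,\dots,n\}$, given by generators. It acts on subsets of $I^n$ and, by permuting coordinates, on $n$-vectors. Suppose that $G$ preserves the objective function and the set of constraints of the integer linear program

$$\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}.\tag{1}$$

To avoid solving equivalent subproblems, an enumeration algorithm needs the stabilizer of the set $S$ of variables fixed to 1, and a distinguished member of the orbit of $S$. Margot [18] designed backtracking procedures for such queries, with worst case bounds $O(n\cdot k!)$ and $O(n\cdot(k+1)!)$ for sets of size $k$. In his applications $k$ is much smaller than $n$. We ask how the cost must grow with $k$ if it is to remain polynomial in $n$.

**Theorem 1.** *There is a deterministic algorithm that, given generators of a permutation group $G$ on $I^n$ and an $n$-vector $x$ with at most $k\ge2$ nonzero entries, computes*

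*(i) an element $g\in G$ such that $g(x)$ depends only on $G$ and the orbit of $x$;*

*(ii) generators of the stabilizer of $x$ in $G$.*

*Its running time is $2^{(\log k)^{O(1)}}$ times a polynomial in the input length. All constants are absolute.*

Two kinds of general bounds were available. Dynamic programming over subsets, in the manner of Luks [17], gives $2^{O(k)}n^{O(1)}$ for stabilizers and equivalence of $k$-sets (see also [25]). Babai's algorithms [1], [2] give $2^{(\log n)^{O(1)}}$, which is the case $k=n$ of Theorem 1. For stabilizers and equivalence this has been reduced to $n^{O(\log n)}$ [8], and for graphs to $n^{o(\log n)}$ [9]. The parameterized refinements in [7], [21], [26] have a polylogarithm of their parameter in the exponent of the input size. Practical algorithms are given in [10], [15]. To our knowledge, no bound $2^{o(k)}n^{O(1)}$ was known for arbitrary groups, even for (ii).

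The representative in [18] is the lexicographically smallest set in the orbit. Computing it is NP-hard [3], so Theorem 1 cannot be expected to hold for that choice. A polynomial dependence on $k$ in Theorem 1 would put graph isomorphism in P. Our algorithm is not intended for implementation.

The main obstacle is already present for $k$ vectors under $GL(d,2)$, where $n=2^d$. Babai's method examines small parts of the input, but all small sets of these vectors may be independent, and hence equivalent. We handle vectors by a recursion in which branching is paid for by a drop in dimension. When no such drop is available, a sphere packing argument bounds the search for a shortest dependency. We then show that every group either admits Babai's method or yields a small set of vectors whose canonization reduces the group. We build on the recursion of Luks [16], the local certificates of Babai [1], and the coset canonization of Schweitzer and Wiebking [23], [26]. Large alternating and large classical factors are also treated separately in [9].

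Section 2 shows how Theorem 1 is used for pruning, and Section 3 collects basic algorithms. Sections 4 and 5 solve two special cases. Section 6 studies large simple factors, Section 7 proves Theorem 1, and Section 8 gives applications.

We use the following notation. The orbit and stabilizer of $x$ are $orb(x,G)$ and $stab(x,G)$. Permutations are composed from right to left and logarithms are binary. A group *involves* $T$ if $T$ is a quotient of one of its subgroups. A simple group involved in an extension is involved in the kernel or in the quotient. A group is *giant* on a set $J$ if it induces $Alt(J)$ or $Sym(J)$ on it. Finally, $\mathrm{qp}(w)$ denotes a bound $2^{O((\log 2w)^\kappa)}$ with $\kappa$ an absolute constant.

## 2. Pruning with arbitrary representatives

The representatives of Theorem 1 need not form a tree under deletion of the largest element. We therefore use the canonical augmentation of McKay [20].

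Let $\mathcal F$ be a nonempty $G$-invariant family of subsets of $I^n$, closed under taking subsets. For $S\neq\emptyset$, let $g$ be given by Theorem 1, and let $last(S)$ be the orbit of $g^{-1}(\max g(S))$ under $stab(S,G)$. Then $last(h(S))=h(last(S))$ for all $h\in G$.

```
enumerate(S)
   Output S;
   If |S| < k then
      For one index j in each orbit of stab(S,G) outside S do
         If S+j is in F and j is in last(S+j) then enumerate(S+j);
```

**Proposition 1.** *The call enumerate($\emptyset$) outputs exactly one set from each orbit of sets in $\mathcal F$ of size at most $k$. Between two outputs it makes $O(kn)$ membership tests. Apart from these tests, its delay and memory are $\mathrm{qp}(k)n^{O(1)}$.*

*Proof.* Use induction on the size. Let $S'\in\mathcal F$ and $j\in last(S')$. Some image of $S'-j$ is output, and hence so is some image of $S'$. If two outputs $S_1+j_1$ and $S_2+j_2$ are equivalent, an equivalence can be chosen to map $j_1$ to $j_2$. Then $S_1=S_2$ by induction, and so $j_1=j_2$. Only the current path is stored, and each node on it has at most $n$ candidate sons. □

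## 3. Canonization and basic algorithms

The sets on which a group acts are listed explicitly, in a fixed order. An *object* is built from their points by forming sets, tuples and colorings. Given an object $x$, a quantity is *determined* if it depends only on $G$, its actions and $orb(x,G)$. An algorithm *canonizes* $x$ under $G$ if it returns $g\in G$ such that $x^*=g(x)$ is determined, together with generators of $stab(x^*,G)$.

We store a group by the Schreier-Sims table with lexicographically smallest entries. This table depends only on the group. Thus anything computed from determined data, without looking at $x$, is determined (cf. [23]).

An *operation* is a computation taking time polynomial in the input size of the procedure under discussion. Orbits, blocks, point stabilizers, kernels, preimages, centralizers of normal subgroups, intersections with a normalized subgroup, socles, Fitting subgroups and components can be found in polynomial time [12], [24]. In particular, we may replace a group by the group it induces on the relevant sets.

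**Lemma 1.** *(i) A tuple of points can be canonized in one operation.*

*(ii) Let $f$ be a determined equivariant map. If canonizing $f(x)$ returns $g$ and $H$, then canonizing $g(x)$ under $H$ canonizes $x$ under $G$.*

*(iii) Let $\mathcal B(x)$ be a nonempty set depending equivariantly on $x$. Canonizations of the pairs $(x,\beta)$, $\beta\in\mathcal B(x)$, yield a canonization of $x$. In particular, $e$ canonizations under a determined subgroup of index $e$ suffice.*

*(iv) If $H\le G$ is determined and a subgroup $F\le stab(x,G)$ with $G=HF$ is known, it suffices to canonize $x$ under $H$.*

*(v) If $R$ is a determined normal subgroup and $G$ fixes $orb(x,R)$, polynomially many canonizations under $R$ suffice.*

*Proof.* (i): Move each entry to the smallest point available under the stabilizer of the preceding ones.

(ii): Both $H$ and $orb(g(x),H)$ are determined, and $H$ contains $stab(g(x),G)$.

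(iii): Take the smallest canonical pair $(x^*,\beta^*)$. Let $g_1,\dots,g_r$ be the returned elements attaining it. The stabilizer of $x^*$ is generated by that of $(x^*,\beta^*)$ and the elements $g_ig_1^{-1}$. For a subgroup, let $\mathcal B(x)$ be its set of left cosets.

(iv): We have $orb(x,G)=orb(x,H)$. For $h\in H$, the stabilizer of $h(x)$ is generated by $stab(h(x),H)$ and $hFh^{-1}$.

(v): For each generator $g$, canonize $x$ and $g(x)$ under $R$ to find $r\in R$ with $rg(x)=x$. Apply (iv). □

We call the use of (iii) *branching*. After each use of (ii), we rename $g(x)$ and $H$ as $x$ and $G$. Three known results are needed.

**Fact A** (Babai [2], Wiebking [26]). *Let $K\le Sym(\Lambda)$ with $|\Lambda|=w$. A coloring of $\Lambda$ or of $\Lambda^2$ can be canonized under $K$ in $\mathrm{qp}(w)$ operations. A set of $m$ colored cosets $Hg\subseteq Sym(\Lambda)$, on which $\mu\in K$ acts by $Hg\mapsto Hg\mu^{-1}$, can be canonized in $(m+w)^{(\log 2w)^{O(1)}}$ operations. The subgroups $H$ may differ.*

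The coset result is stated in [26] for $K=Sym(\Lambda)$. For other $K$, add $K$ as a coset of a new color. If $\lambda$ is returned, use $\pi\lambda$, where $\pi$ is the smallest element of $K\lambda^{-1}$.

**Fact B** (Cameron [5], Maróti [19]; algorithm in [4]). *Let $G$ be transitive on $W$, with $|W|=w\ge2$. One can find in polynomial time an invariant partition of $W$ into at least two blocks such that one of the following holds.*

*(a) The group induced on the blocks has order $w^{O(\log w)}$.*

*(b) This group acts faithfully on a set $\Gamma=\Gamma_1\cup\dots\cup\Gamma_r$, which is also found. It permutes the disjoint $m$-sets $\Gamma_i$ transitively and contains $\prod_i Alt(\Gamma_i)$, where $m\ge5$. For some $1\le j\le m/2$, the blocks correspond equivariantly to the subsets of $\Gamma$ having $j$ points in each $\Gamma_i$.*

In case (b) we have $|\Gamma|\le w$, and the group on the blocks has order at most $w^{m+\log w}$. The pointwise stabilizer of $\Gamma_1$ has orbits of size at most $w/m$ on $W$.

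**Fact C** (Babai [1]). *Let $H\le Sym(W)$ act as a giant on a $t$-set $J$, where $t>\max\{8,2+\log|W|\}$. Call $v\in W$ affected if $stab(v,H)$ is not giant on $J$. The pointwise stabilizer of all unaffected points is giant on $J$. The kernel of the action on $J$ has orbits of size at most $|W|/t$ on the affected points.*

**Lemma 2.** *Let $G$ act on a $w$-set $\Lambda$ with kernel $N$. Given canonizations of $m$ objects $y$ under $G$, the set of their $N$-orbits can be canonized in $(m+w)^{(\log 2w)^{O(1)}}$ operations.*

*Proof.* Replace $y$ by the image in $Sym(\Lambda)$ of the coset $\{g\in G\mid g(y)=y^*\}$, colored by $y^*$. This is equivariant. Two objects give the same colored coset exactly when they lie in the same $N$-orbit. Apply Fact A. □

The next lemma will be used for affine groups. A *subquotient* of a module is a quotient of a submodule.

**Lemma 3.** *Let $K$ act on a $w$-set $W$, and let $Y$ be a given subquotient of the permutation module $\mathbb F_p^W$. One can compute submodules $0=Y_0<\dots<Y_e=Y$ and $K$-orbits $O_i$ spanning $Y_i/Y_{i-1}$. The sizes $|O_i|$ and the number of operations are $2^{O((\log 2w)^3)}$.*

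*Proof.* It suffices to find one nonzero vector with such an orbit when $Y\ne0$.

Suppose that $W$ splits into invariant sets $W_1,W_2$. The elements of $Y$ represented by vectors supported in $W_1$ form a submodule. If it is zero, then $Y$ is isomorphic to a subquotient of $\mathbb F_p^{W_2}$. We may therefore pass to a single orbit and assume transitivity. The case $w=1$ is trivial.

Let $t=\max\{9,\lceil3+\log w\rceil\}$. We pass to a subgroup with orbits of size at most $w/2$, losing a factor $w^{O(t)}$ in the orbit bound. Iterating proves the lemma.

In case (a) of Fact B, or if $m<t$, take the kernel on the blocks. Otherwise choose a $t$-set $J\subseteq\Gamma_1$ and let $H=stab(J,K)$. Let $W'$ be the set of points affected by $H$, and let $F$ be the pointwise stabilizer of $W-W'$ in $H$. Since $F$ is normal in $H$, the space $Y'=\sum_{f\in F}(f-1)Y$ is an $H$-submodule. It is a subquotient of $\mathbb F_p^{W'}$. If $Y'\ne0$, continue with $Y'$, $W'$ and the pointwise stabilizer of $J$. This subgroup has index at most $w^t$, and Fact C bounds its orbits.

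If $Y'=0$, let $C$ be the kernel of $stab(\Gamma_1,K)$ on $Y$. It is normal and contains $F$, so it is giant on $\Gamma_1$. Let $K_1$ be the pointwise stabilizer of $\Gamma_1$. Then $K_1C$ has index at most $2r$ in $K$, and has the same orbits on $Y$ as $K_1$. Continue with $K_1$. □

## 4. Bundles with restricted local groups

A *bundle* is an equivariant surjection $\Omega\to W$. The elements of $W$ are *positions*. The *local group* at $v\in W$ is the group induced by $stab(v,G)$ on the fibre over $v$. A *selection* $s$ consists of one point $s(v)$ in each fibre.

The algorithms of this section and the next canonize a selection with $w$ positions. If $w=1$, Lemma 1(i) applies. A recursive call with at most $w/2$ positions is a *half call*. Both algorithms have the following form.

```
reduce(G, W, s)
   w := |W|;
   While W is not empty do
      If G has an orbit of size at most w/2 on W then
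         canonize s on this orbit by a half call and remove it from W;
      else perform a round;      /* G is transitive on W */
```

A *round* either finishes the canonization or *makes progress*. Progress means that Lemma 1(ii) replaces $G$ by a subgroup inducing a smaller group on $W$. There are thus at most $w^2$ rounds. Under a subgroup whose orbits have size at most $w/2$, the selection can be canonized by at most $w$ half calls.

**Proposition 2.** *Let $t\ge5$. If no local group involves $Alt(t)$, a selection with $w$ positions can be canonized in $2^{O(t(\log 2w)^\kappa)}$ operations, for an absolute constant $\kappa$.*

*Proof.* The hypothesis passes to subgroups and to larger $t$. We may therefore assume $t\ge\max\{14,3+\log w\}$. A round starts with Fact B. In case (a), or if $m<t$, branch over the kernel on the blocks and finish with $w^{O(t)}$ half calls.

Otherwise, a *test set* is a $t$-subset $J$ of some $\Gamma_i$. We construct its local certificate as in [1]. Start with $W_0=\emptyset$ and $H_0=stab(J,G)$. If $H_i$ is not giant on $J$, stop. Otherwise let $W_{i+1}\supseteq W_i$ be the set of positions affected by $H_i$. If $W_{i+1}=W_i$, stop and call $J$ *full*. If not, continue with $H_{i+1}=stab(s|_{W_{i+1}},H_i)$. For the final index $i$, put

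$$y_J=(J,s|_{W_1},\dots,s|_{W_i}),\qquad H_J=H_i=stab(y_J,G).$$

The object $y_J$ depends equivariantly on $(s,J)$. Canonize its entries in turn. For $J$, branch over its orderings. For each later entry, branch over the kernel on $J$ and use Fact C. This takes at most $t!\,w^2\le w^{t+2}$ half calls.

Suppose that some $J$ is not full. Let $N$ be the kernel of $G$ on $W$. Use Lemma 2 to canonize the set of $N$-orbits of all certificates. Its stabilizer contains $N$. If this stabilizer were $G$, then $stab(J,G)$ would fix $orb(y_J,N)$, the only member with first entry $J$. This would give $stab(J,G)=NH_J$, which is not giant on $J$, a contradiction. So the round makes progress.

Suppose now that every test set is full. Let $F_J$ be the pointwise stabilizer in $H_J$ of the unaffected positions. It is giant on $J$ by Fact C. Let $F'_J$ be the kernel of its action on the fibres over those positions. The quotient $F_J/F'_J$ embeds in a product of local groups, so it does not involve $Alt(t)$. Hence $F'_J$ is giant on $J$. It also fixes $s$ on all of $W$.

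Let $F$ be generated by all the $F'_J$. Any two 6-tuples in $\Gamma_i$ lie in a common test set. Thus $stab(\Gamma_i,F)$ is 6-transitive on $\Gamma_i$, and therefore giant [5]. Branch over the subgroup $G'$ of elements inducing an even permutation of $\Gamma_1$, which has index at most $2r$. In each branch a conjugate of $F$ fixes the selection, and its intersection with $G'$ induces $Alt(\Gamma_1)$. By Lemma 1(iv), it suffices to canonize under the pointwise stabilizer of $\Gamma_1$. This takes at most $w$ half calls.

Altogether there are $w^{O(t)}$ half calls, and at most $w^2$ uses of Lemma 2 with at most $w^t$ objects each. The recursion has depth at most $\log w$, and the bound follows. □

## 5. Vectors

In this section $G$ acts on $W$ and linearly on $U=\mathbb F_p^d$. All vectors of $U$ are listed in the input. A map $s:W\to U$ is a selection of the bundle $W\times U\to W$.

**Lemma 4.** *Let $B\subseteq U$ be nonempty and $G$-invariant. Suppose that $G$ fixes the induced map $\bar s:W\to U/\langle B\rangle$. Then $s$ can be canonized in $\mathrm{qp}(|W||B|)$ operations.*

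*Proof.* Let $s_0$ be the smallest map inducing $\bar s$. Define the equivariant linear surjection

$$\rho:\mathbb F_p^{W\times B}\to\langle B\rangle^W,\qquad \rho(a)(v)=\sum_{u\in B}a(v,u)\,u.$$

The pairs $(a,g)$ with $\rho(a)=g(s_0)-s_0$ form a subgroup $\tilde G$ of $\mathbb F_p^{W\times B}\rtimes G$. Generators are found by linear algebra. This group acts on $\mathbb F_p^{W\times B}$ by $z\mapsto g(z)+a$.

The map $z\mapsto s_0+\rho(z)$ is equivariant, and its fibres are the orbits of the kernel of $\tilde G\to G$. It therefore suffices to canonize any preimage of $s$ under $\tilde G$. Such a preimage is a selection with $|W||B|$ positions and cyclic local groups. Apply Proposition 2 with $t=5$. □

To *split on* a nonempty set $B$ of at most $w/2$ vectors is to canonize $(s,B)$ in three steps. First number $B$ arbitrarily and canonize it by a half call under $G\times Sym(|B|)$. Next canonize $\bar s$ by a recursive call on $U/\langle B\rangle$. Finally apply Lemma 4.

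**Proposition 3.** *A map $s:W\to U$ with $|W|=w$, and hence a set of $w$ vectors, can be canonized in $|U|^3\mathrm{qp}(w)$ operations.*

*Proof.* We describe a round. By Fact A, canonize the zero set of $s$ and the relation $s(v)=s(v')$. This makes progress unless both are invariant. If they are invariant and $s=0$, we are done. If $s$ is not injective, one half call on the classes of the relation finishes. So assume that $s$ is injective and has no zero value.

Apply Fact B. In case (a), or if $m<256$, branch over the kernel on the blocks. Otherwise, for $\gamma\in\Gamma$, let $W_\gamma$ be the union of the blocks whose subsets contain $\gamma$. Then $|W_\gamma|\le w/2$. Let $U_\gamma$ be the span of $s(W_\gamma)$, and call $\gamma$ *large* if $|U_\gamma|^3\ge2|\Gamma|$. If large points exist, finish by branching over the sets $s(W_\gamma)$ with $\gamma$ large and splitting on each.

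Suppose that no point is large. Since $|U_\gamma|\ge|W_\gamma|\ge\binom{m-1}{j-1}\binom mj^{r-1}$, we have $r=j=1$. The sets $W_\gamma$ are thus the blocks. Put $a=(2m)^{1/3}$. Then $|U_\gamma|\le a$ and $a^2\le m/4$.

Call $J\subseteq\Gamma$ *dependent* if the sum of the $U_\gamma$, $\gamma\in J$, is not direct. Let $h$ be the smallest size of a dependent set, with $h=m+1$ if there is none. Choose a nonzero vector in each $U_\gamma$. The sums of these vectors over sets of size at most $(h-1)/2$ are distinct, so there are at most $|U|$ such sets. Every set of size at most $h$ is the union of two of them and at most two points. Hence

$$|\{J\subseteq\Gamma : |J|\le h\}|\le(m+1)^2|U|^2.\tag{2}$$

We can therefore find $h$ and the family $\mathcal H$ of dependent $h$-sets by enumeration. There are three cases.

*Case 1: $h>m/2$.* By (2), $2^m\le2(m+1)^2|U|^2$. For all $J\subseteq\Gamma$, in order of increasing size, we canonize the restriction $s_J$ of $s$ to the blocks in $J$.

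Branch over $\gamma\in J$ and over the at most $a^{\log a}$ ordered bases of $U_\gamma$. A basis orders $W_\gamma$ by the coordinates of the vectors $s(v)$. In each branch, the object is then equivalent to $s_{J-\gamma}$ followed by a tuple. It is canonized by a table lookup and Lemma 1(i). The entry $J=\Gamma$ finishes the round.

*Case 2: $h\le m/2$ and some $h$-set is not dependent.* The group is transitive on $h$-sets, so canonizing $\mathcal H$ makes progress. For $|J|\le h$, put

$$y_J=(J,\{I\in\mathcal H\mid I\supseteq J\}).$$

We canonize these objects in order of decreasing $|J|$. For $|J|=h$, use Fact A. For $|J|<h$, the object $y_J$ and the set $\{y_{J+\gamma}\mid\gamma\notin J\}$ determine each other equivariantly. Lemma 2 with $\Lambda=\Gamma$ canonizes the latter in $\mathrm{qp}(m)$ operations, since the kernel fixes these objects. The last object is $y_\emptyset=(\emptyset,\mathcal H)$.

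*Case 3: $h\le m/2$ and every $h$-set is dependent.* We claim that $h=2$. Otherwise fix an $(h-1)$-set $J$ and distinct $\alpha,\beta\in J$. For each $\gamma\notin J$, choose a relation on $J+\gamma$ with a nonzero term in $U_\gamma$. There are more than $a^2$ choices of $\gamma$, so two relations have the same terms in $U_\alpha$ and $U_\beta$. Their difference shows that a set of size $h-1$ is dependent, a contradiction.

Any two of the $U_\gamma$ therefore share a nonzero vector. Let $B$ be the set of nonzero vectors lying in at least $m/a$ of them. It is nonempty by the pigeonhole principle. Counting incidences gives $|B|\le a^2\le w/2$. Finish by splitting on $B$.

Let $\Phi(u,w)$ be the largest number of operations for $|U|=u$ and at most $w$ positions. Calls on quotient spaces occur only in the last round. Their sizes $u_i$ satisfy $\sum_i u_i^3\le u^3/2$. This follows from the definition of a large point or, in Case 3, from $|\langle B\rangle|\ge2$. By (2), for some increasing $\phi(w)=\mathrm{qp}(w)$,

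$$\Phi(u,w)\le\phi(w)\big(\Phi(u,\lfloor w/2\rfloor)+u^2\big)+\max\sum_i\Phi(u_i,w),$$

where the maximum is over such sequences $(u_i)$. Induction gives $\Phi(u,w)\le u^3\Psi(w)$, where

$$\Psi(w)=2\phi(w)\big(\Psi(\lfloor w/2\rfloor)+1\big)=\mathrm{qp}(w).$$

The factors $Sym(|B|)$ add fewer than $w$ points along any recursion path, so each operation remains polynomial in the original input. □

## 6. Large simple factors

Let $\kappa\ge2$ be an exponent valid for all the $\mathrm{qp}$ bounds above, for Lemma 2 with $m\le w$, and for Proposition 2. Put

$$\varepsilon=\frac1{3\kappa},\qquad \ell=\log n,\qquad t=\lceil\ell^{1-\varepsilon}\rceil.$$

Until the proof of Theorem 1, assume that $n$ exceeds a suitable absolute constant and that

$$k\le2^{\ell^{\varepsilon^2}}.\tag{3}$$

Call a quantity *small* if it is $2^{O(\ell^{3\varepsilon})}$. If $w$ is small, then $\mathrm{qp}(w)=n^{O(1)}$. Proposition 2, with this $t$ and at most $k\ell^2$ positions, also takes $n^{O(1)}$ operations.

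We use the following known facts. Here $T$ is a nonabelian finite simple group, and a group is *quasisimple* if it is perfect and simple modulo its center.

**(S1)** The group $Out(T)$ is solvable, and quasisimple groups have two generators. A subgroup of $T^e$ projecting onto every factor is a product of diagonal copies of $T$ with disjoint supports (Scott's lemma). The socle of a primitive group of degree at most $n$ is either regular and elementary abelian, or $T^e$ with $e\le\ell$. If $Sym(w)$ involves $T$, then $T$ embeds in $Sym(w)$. See [6], [13].

**(S2)** For large $t$, a finite linear group involving $Alt(t)$ has dimension at least $t/2$ [6, §5.7]. So if $T$ involves $Alt(t)$, it is either $Alt(m)$ with $m\ge t$, or classical with natural module $\mathbb F_q^D$ and $D\ge t/2$. In the latter case we call $T$ *large classical*. Then $|T|\ge q^{D^2/5}>n^9$, every proper subgroup has index at least $q^{D/3}$, and $|Out(T)|=O(D\log q)$ [13, Chapter 5]. If such a group is involved in $Sym(n)$, it follows that $q^D\le n^3$ and $|Out(T)|=O(\ell)$.

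**(S3)** (James, Wagner; see [13, §5.3].) For large $m$, a nontrivial absolutely irreducible module of $Alt(m)$ or its double cover, of dimension at most $m(m-5)/4$, is the *fully deleted permutation module*. This consists of the vectors with coordinate sum zero, modulo the constant ones among them.

**(S4)** (Liebeck [14].) Suppose that a primitive group of degree at most $n$ has simple socle $T$ with $|T|>n^9$. Then either $T$ is alternating and acts on subsets or uniform partitions, or $T$ is classical and has a subspace action. The latter is an action on subspaces of the natural module, on pairs of subspaces (linear groups), or on quadratic forms (symplectic groups, $q$ even).

**(S5)** (Kantor [11].) For an alternating or classical simple group of degree at most $n$ and order greater than $n^9$, the natural action or natural module can be constructed in polynomial time. For an alternating group of smaller order, exhaustive search finds the natural action in polynomial time.

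The next two lemmas isolate copies of a simple group and allow them to be treated one at a time.

**Lemma 5.** *Let $G$ act faithfully on a bundle and transitively on its positions $W$. Suppose that each local group $P_v$ has a quasisimple normal subgroup $L_v$, and that $T=L_v/Z(L_v)$ is involved neither in $P_v/L_v$ nor in $Sym(W)$. One can compute in polynomial time a partition $W_1,\dots,W_e$ of $W$ and a normal subgroup $R=R_1\times\dots\times R_e$ of $G$ with the following properties. The $R_j$ are quasisimple and are permuted transitively by $G$. The group $R_j$ induces $L_v$ over each $v\in W_j$ and acts trivially elsewhere.*

*Proof.* The hypothesis identifies $L_v$ uniquely, so $R_0=G\cap\prod_vL_v$ is normal in $G$. The quotient $G/R_0$ does not involve $T$. Hence the projection of $R_0$ to $L_v$ is a noncentral normal subgroup, and so equals $L_v$.

By (S1), the image of $R_0$ in $\prod_v L_v/Z(L_v)$ is a product of diagonals, with supports $W_j$. Let $R_j$ be the derived group of the preimage of the $j$th diagonal. It is quasisimple. Its projections outside $W_j$ are central, and therefore trivial. □

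**Lemma 6.** *Let $G$ act on a disjoint union $X=X_1\cup\dots\cup X_e$, permuting the parts transitively. Suppose that the induced group has a given normal subgroup $R=R_1\times\dots\times R_e$, where $R_j$ moves only points of $X_j$. Let $f$ be the index of $R_1$ in the group induced by $stab(X_1,G)$ on $X_1$. Then $S\subseteq X$ can be canonized using $\mathrm{qp}(ef)$ operations and polynomially many canonizations, under the groups $R_j$, of sets of size at most $|S|$.*

*Proof.* Assume that $G$ is faithful on $X$. The elements acting on $X_1$ as elements of $R_1$ form a subgroup $H$ of index $ef$. Color the coset $gH$ by the canonical image of $g^{-1}(S)\cap X_1$ under $R_1$. This coloring depends equivariantly on $S$. Two sets have the same coloring exactly when they lie in the same $R$-orbit.

Canonize the coloring by Fact A. The resulting group contains $R$ and fixes the $R$-orbit of the resulting set. Apply Lemma 1(v). □

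We now define the sets $X_j$ to be used for classical groups. Let $L$ be quasisimple, and let $\mathcal U$ be a set of pairwise nonisomorphic nontrivial irreducible $\mathbb F_pL$-modules. For $U\in\mathcal U$, let $K_U$ be the field $End_L(U)$ and let

$$\hat U=\{z:L\to U\mid z(rr')=z(r)+rz(r')\text{ for all }r,r'\in L\}$$

be the $K_U$-space of cocycles. It is computed by linear algebra from a presentation of $L$. A cocycle is determined by its values on generators, so $|\hat U|\le|U|^2$. Let $X(L,\mathcal U)$ be the disjoint union, over $U\in\mathcal U$, of the sets of $K_U$-lines of $\hat U$.

Suppose that an isomorphism $\alpha:L\to L'$ carries $\mathcal U$ to $\mathcal U'$, up to isomorphism of modules. For each $U$ there is an additive bijection $h:U\to U'$ with $hr=\alpha(r)h$ for all $r\in L$. It is semilinear and unique up to $K_U^*$. Thus $z\mapsto h\circ z\circ\alpha^{-1}$ induces a bijection $X(L,\mathcal U)\to X(L',\mathcal U')$ that depends only on $\alpha$ and respects composition.

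In particular, $L$ acts linearly on $\hat U$ by

$$(rz)(r')=rz(r^{-1}r'r)=z(r')+(r'-1)z(r).$$

The cocycles $r\mapsto ru-u$ form a copy of $U$. A cocycle fixed by $L$ takes values in the fixed space of $U$, which is zero. Since $L$ is perfect, it follows that $L$ fixes no point of $X(L,\mathcal U)$.

**Lemma 7.** *In Lemma 6, suppose that each $X_j$ has the form $X(L,\mathcal U)$, with $R_j$ induced by $L$ and $L/Z(L)$ large classical. Suppose that each $U$ has $n^{O(1)}$ elements, and that $e$, $f$, $|\mathcal U|$ and each $|K_U|$ are small. Then a nonempty small set $S\subseteq X$ is not fixed by $G$, and it can be canonized in polynomial time.*

*Proof.* By (S2), every orbit on $X$ has at least $2^{t/6}>|S|$ points. To canonize a small set of lines under $L$, replace each line by its nonzero vectors. Apply Proposition 3 in each $\hat U$ in turn, using Lemma 1(ii). Lemma 6 completes the proof. □

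The last lemma of this section is an algorithmic form of the usual analysis of primitive linear groups. A module is *homogeneous* if it is a direct sum of isomorphic irreducible modules.

**Lemma 8.** *Let $P_0\le GL(V)$ be irreducible, where $V=\mathbb F_p^d$ and $|V|\le n$. Suppose that $P_0$ involves $Alt(t)$. In polynomial time one can find either a normal subgroup for which $V$ is not homogeneous, or a quasisimple normal subgroup $L$ such that*

*(i) $L$ involves $Alt(t)$ and $P_0/L$ does not;*

*(ii) $V\cong U^a$ for an irreducible $L$-module $U$, and $|Hom_L(V,U)|\le2^{2\ell^\varepsilon}$.*

*Proof.* Let $F$ be the Fitting subgroup of $P_0$. Let $E$ be the product of its components, that is, of its subnormal quasisimple subgroups. Start with $Z=1$, and write $F_1=C_F(Z)$. If $Z(F_1)\ne Z$, replace $Z$ by $Z(F_1)$. If $F_1$ has nilpotency class $i\ge3$, adjoin to $Z$ the $(i-1)$st term of its lower central series, which is abelian and noncentral. Repeating, we obtain an abelian normal subgroup $Z=Z(F_1)$, with $F_1$ of class at most two.

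Test whether $V$ is homogeneous for $Z$ and for $E$. This takes polynomial time, since all vectors can be inspected. Assume that both tests succeed.

Then $Z$ is cyclic and spans a field. Coset representatives of $Z$ in $F_1$ are eigenvectors for conjugation by $F_1$, with distinct characters. They are therefore linearly independent over this field, and $|F_1:Z|\le d^2$.

Put $C=C_{P_0}(Z)$, so that $P_0/C$ is abelian. The group induced by $C$ on $F_1$ has an abelian normal subgroup of index at most $|Aut(F_1/Z)|\le d^{4\log d}<t!/2$. The generalized Fitting subgroup of $C$ is $F_1E$, and its centralizer in $C$ is abelian. Consequently $Aut(E)$ involves $Alt(t)$.

By homogeneity, an absolutely irreducible constituent of $V$ for $E$ is faithful. It is a tensor product of nontrivial modules for the components. There are thus at most $\log d<t$ components, and by (S1) one of them, $L$, involves $Alt(t)$. It is the only one, since $(t/2)^2>d$. So $L$ is normal, and $V\cong U^a$ is homogeneous for $L$.

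By (S2), $\dim_{K_U}U\ge t/2$. Hence $|Hom_L(V,U)|=|K_U|^a\le n^{2/t}$, proving (ii). The centralizer of $L$ lies in $GL(a,K_U)$, with $a\le2\ell/t<t/2$, and $Out(L)$ is solvable. This proves (i). □

## 7. Representatives and stabilizers

The general algorithm reduces the group repeatedly. It never calls itself, so the polynomial costs of its steps are added.

```
canonize(G, s)
   p := identity;
   While G does not fix s do
      canonize the object f(s) of Proposition 4, obtaining g and H;
      s := g(s);  G := H;  p := g·p;
   return(p, G);
```

**Proposition 4.** *Assume (3). Let $s$ be a selection with at most $k$ positions and fibres of size at most $n$, and suppose that $G$ does not fix $s$. There is a determined equivariant map $f$ such that $G$ does not fix $f(s)$, and $f(s)$ can be computed and canonized in polynomial time.*

*Proof.* Restrict $s$ to the first orbit $W$ of positions on which it is not fixed. Color $v\in W$ by the orbit of $s(v)$. If this coloring is not constant, take it as $f(s)$ and use Fact A. Otherwise restrict the bundle to the orbit containing all the $s(v)$.

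Now $G$ is transitive on $\Omega$ and the fibres have at least two points. Call such a bundle *proper*. No selection of a proper bundle is fixed by $G$.

Let $P$ be the local group on the first fibre $\Delta$. Let $\Sigma$ be a determined partition of $\Delta$ into at least two parts, whose stabilizer in $P$ has index $e$ and is transitive on the parts. To *unpack* along $\Sigma$ is to form the following bundle. Its positions are the $e|W|$ images of $\Sigma$ under $G$, and the fibre over a partition is its set of parts. The new selection chooses the parts containing the points of $s$. The new bundle is proper, and the new selection depends equivariantly on $s$. It may therefore replace $s$.

Unpacking along a system of maximal blocks has $e=1$. We may thus assume that $P$ is primitive.

**Case 1: the socle of $P$ is $B=T^e$, with $T$ nonabelian.** Fix $\omega\in\Delta$ and let $B_\omega=stab(\omega,B)$. Suppose that $B_\omega$ does not project onto the product of some set $I$ of factors. Then the product of the other factors is intransitive. We can unpack along its orbits, multiplying the number of positions by at most $\ell^{|I|}$.

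*Case 1a: $T$ does not involve $Alt(t)$.* Since $B_\omega\ne B$, Scott's lemma gives such a set with $|I|\le2$. The new local group has a transitive normal subgroup isomorphic to $T$ or $T^2$. The centralizer of a transitive group is involved in that group. The quotient by this centralizer embeds in $Aut(T)\wr Sym(2)$. So the new local group does not involve $Alt(t)$, and Proposition 2 canonizes the new selection.

*Case 1b: $T=Alt(m)$ with $t\le m\le k\ell^2$.* We do not unpack. The group $P$ acts faithfully by conjugation on the $em$ subgroups of index $m$ in the factors of $B$. Taking these subgroups for all positions gives an action of $G$ on at most $k^2\ell^3$ points. It is computable by (S5), and its kernel acts trivially on $\Omega$. Lemma 2, applied to the points $s(v)$, canonizes $s$.

*Case 1c: $T$ is large classical, or $T=Alt(m)$ with $m>k\ell^2$.* Here $|T|>n^9$. If $B_\omega$ projected onto every factor, its index would be at least $|T|$. We can therefore unpack with $|I|=1$, and then along maximal blocks. The new local group $P$ is primitive and has a transitive normal subgroup $T$. Its centralizer is trivial, since otherwise $T$ would be regular. Thus $T\le P\le Aut(T)$.

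There are at most $k\ell$ positions, so $Sym(W)$ does not involve $T$. Lemma 5 gives $R=R_1\times\dots\times R_{e'}$ with each $R_j\cong T$. Use (S5) to construct sets $X_j$ as follows.

In the alternating case, $X_j$ is the set of subgroups of index $m$ in $R_j$. In the classical case, let $L$ be the quasisimple matrix group covering $R_j$ on its irreducible natural module $U$. Let $\mathcal U$ consist of the isomorphism types of $U$ and $U^*$ over $\mathbb F_p$, and put $X_j=X(L,\mathcal U)$. As the dimension is large, automorphisms of $T$ come from semilinear maps and duality. They lift to $L$ and preserve $\mathcal U$. In both cases, conjugation on $R$ gives an action of $G$ on $X=\bigcup_j X_j$. It satisfies the hypotheses of Lemma 6, with index at most $|Out(T)|$.

Let $\omega$ be a point of the current bundle over $W_1$. We claim that $stab(\omega,G)$ has a small orbit on $X_1$. It acts there through $stab(\omega,P)$, and we apply (S4).

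For $Alt(m)$, actions on partitions have degree at least $2^{m/2-1}>n$. So $\omega$ corresponds to an $i$-subset with $i\le m/2$, and $2^i\le\binom mi\le n$. This gives an orbit of size at most $\ell$.

For a classical group acting on subspaces or pairs of subspaces, $stab(\omega,T)$ fixes a subspace of $U$ or $U^*$ of some dimension $1\le i\le D/2$. The standard formulas for these actions give degree $q^{\Omega(iD)}$, so $q^i\le n^{O(1/D)}=2^{O(\ell^\varepsilon)}$. The lines of this subspace form a small invariant subset of $X_1$. The quadratic forms with a given symplectic polarization form an affine space over a copy of the $\mathbb F_2L$-module $U^*$. The stabilizer of such a form $Q$ fixes the nonzero cocycle $r\mapsto rQ-Q$, and hence a point of $X_1$. Passing from $T$ to $P$ multiplies orbit sizes by at most $|Out(T)|=O(\ell)$. The claim follows.

Let $O_\omega$ be a smallest orbit of $stab(\omega,G)$ on $X_1$. Put $O_{g(\omega)}=g(O_\omega)$ for $g\in G$, and define

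$$f(s)=\bigcup_{v\in W}O_{s(v)}.$$

In the classical case, Lemma 7 applies. In the alternating case, $0<|f(s)|\le k\ell^2<m$, so $f(s)$ is not fixed. Sets are canonized under $Alt(m)$ by moving them to initial segments, and Lemma 6 applies.

**Case 2: $P=V\rtimes P_0$ is affine.** Whether $P_0$ involves $Alt(t)$ need not be decided in advance. Run the procedure of Lemma 8, looking among the components for one that is large classical or alternating of degree at least $t$, modulo its center. Such a component has no nontrivial module of dimension less than $t/2$ [13, §§5.3–5.4]. So, when both homogeneity tests succeed, the proof of Lemma 8 shows that it is unique and satisfies (ii), and that $P_0/L$ does not involve $L/Z(L)$. These are the only properties used below. If both tests succeed and there is no such component, that proof and (S2) show that $P_0$ does not involve $Alt(t)$.

Suppose that a normal subgroup with homogeneous components $V_1,\dots,V_e$, $e\ge2$, is found. Unpack along the cosets of $V_2+\dots+V_e$. By Clifford's theorem, the new local group is again primitive affine. The dimension is divided by $e$ and the number of positions is multiplied by $e$. After repeating this, there are at most $k\ell$ positions and one of the following cases holds.

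*Case 2a: $P_0$ does not involve $Alt(t)$.* Proposition 2 canonizes the selection.

*Case 2b: $L/Z(L)=Alt(m)$ with $m\ge t$.* By (S3), $L=Alt(m)$ and $U$ is the fully deleted permutation module over $\mathbb F_p$. In particular, $m\le\ell+2$. Compose the nonzero elements of $Hom_L(V,U)$ with the functionals $u\mapsto u_i-u_j$, $i\ne j$. This gives a small set of nonzero functionals on $V$. It is $P_0$-invariant, since automorphisms of $L$ are induced by $Sym(m)$.

Hence $P_0$ has a small orbit on hyperplanes, which can be found by inspection. Unpack along the cosets of one such hyperplane. The number of positions is small and the local groups lie in $AGL(1,p)$. Apply Proposition 2 with 5 in place of $t$.

*Case 2c: $T=L/Z(L)$ is large classical.* Assume that $G$ is faithful on $\Omega$. Let $V_v$ be the translation space of the fibre over $v$. The selections form an affine space over $\mathbf V=\bigoplus_vV_v$. Let $M\le\mathbf V$ be the subgroup of translations in $G$. Then $\bar G=G/M$ is faithful on the bundle with fibres $V_v$.

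Lemma 5 gives a normal subgroup $R=R_1\times\dots\times R_e$ of $\bar G$. Let $\mathcal U_j$ represent the irreducible $R_j$-modules occurring in the $V_v$, $v\in W_j$. Regard them as $R$-modules, and put $\mathcal U=\bigcup_j\mathcal U_j$. Each $V_v$ is homogeneous of some type $U_v\in\mathcal U$. Thus $\mathbf V/M$ is a semisimple $R$-module without trivial constituents.

Let $\bar s=orb(s,M)$, a point of an affine space over $\mathbf V/M$. If $G$ fixes $\bar s$, then Lemma 1(v) canonizes $s$, because under $M$ a selection is a tuple. So assume that $G$ does not fix $\bar s$. The group $R$ has at most one fixed point in this affine space, and such a point would be fixed by $G$. Therefore the cocycle

$$z_s:R\to\mathbf V/M,\qquad z_s(r)=r(\bar s)-\bar s,$$

is nonzero. Define

$$Y=\bigoplus_{U\in\mathcal U}Hom_R(\mathbf V/M,U),\qquad \sigma_s:Y\to\bigoplus_{U\in\mathcal U}\hat U,$$

where $\sigma_s(y)=y\circ z_s|_{R_j}$ on the summand belonging to $U\in\mathcal U_j$.

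The linear map $\sigma_s$ is nonzero. Indeed, choose $r$ in some $R_j$ with $z_s(r)\ne0$, and a homomorphism $y$ onto some $U$ with $y(z_s(r))\ne0$. If $U\notin\mathcal U_j$, then $y\circ z_s|_{R_j}$ is a homomorphism from a perfect group to an abelian group, and vanishes. So $U\in\mathcal U_j$.

Let $\tilde G$ be the group of pairs $(g,h)$ of the following kind. The element $g$ lies in $\bar G$. The map $h$ permutes the modules of $\mathcal U$ by additive bijections and satisfies $hr=(grg^{-1})h$ for all $r\in R$. The projection $\tilde G\to\bar G$ is onto, with kernel $\prod_UK_U^*$, and generators are found by linear algebra. The pair $(g,h)$ acts on homomorphisms by $y\mapsto hyg^{-1}$, and on cocycles as in Section 6. Since $z_{g(s)}(r)=g\,z_s(g^{-1}rg)$, we have

$$\sigma_{g(s)}\big((g,h)y\big)=(g,h)\,\sigma_s(y).\tag{4}$$

Here $z_{g(s)}$ and $\sigma_{g(s)}$ do not depend on the lift of $g$ to $G$.

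The module $Y$ is a submodule of $\bigoplus_vHom_R(V_v,U_v)$. It is therefore a subquotient of the permutation module of $\tilde G$ on the disjoint union of the sets $Hom_R(V_v,U_v)$. This union has $2^{O(\ell^\varepsilon)}$ points. Lemma 3 gives a determined chain $(Y_i)$, with small orbits $O_i$ spanning its quotients.

Let $i$ be the first index with $\sigma_s(Y_i)\ne0$. By (4), it is determined. The map $\sigma_s$ is well defined on $Y_i/Y_{i-1}$. Let $f(s)$ be the set of lines spanned by the nonzero components of the vectors $\sigma_s(y)$, $y\in O_i$. This is a nonempty small subset of $X=\bigcup_jX(R_j,\mathcal U_j)$.

The group $G$ acts on $X$ through conjugation on $R$, and (4) shows that $f$ is equivariant. The index in Lemma 6 is at most $|Out(T)|=O(\ell)$. Also $|\mathcal U|\le k\ell$, $|U|\le n$ and $|K_U|\le2^{2\ell^\varepsilon}$. By Lemma 7, $f(s)$ is not fixed and can be canonized in polynomial time. □

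*Proof of Theorem 1.* Let $k$ be the exact number of nonzero entries. Bounded $n$ is trivial. If (3) fails, then $\log n\le(\log k)^{1/\varepsilon^2}$, and Fact A gives the result.

Otherwise number the support of $x$ as $j_1,\dots,j_k$, in nondecreasing order of the entries. Let $K\le Sym(k)$ be the group permuting indices with equal entries. The set $s=\{(j_i,i)\mid i\in I^k\}$ is a selection of the bundle $I^n\times I^k\to I^k$ under $G\times K$. The group $K$ and the orbit of $s$ depend only on $orb(x,G)$. The stabilizer of $s$ projects onto $stab(x,G)$.

By Lemma 1(ii) and Proposition 4, the call canonize($G\times K,s$) canonizes $s$. Each iteration takes polynomial time and at least halves the order of the group, so there are at most $\log(n!\,k!)$ iterations. Projecting to $G$ gives $g$ and $stab(g(x),G)$, and conjugation gives $stab(x,G)$. □

## 8. Applications

For a bound $z$, let $\mathcal F$ consist of the sets $S$ such that the linear relaxation of (1), with $x_j=1$ for $j\in S$, has a feasible point of value at most $z$. This family is invariant and closed under taking subsets. Proposition 1 visits each orbit of its sets of size at most $k$ exactly once, with delay $\mathrm{qp}(k)$ times a polynomial in the size of (1) and of the generators. No list of earlier nodes is kept. For set covering with unit costs one may take $k=\lfloor z\rfloor$. This tree does not fix variables to 0, and we make no comparison between its size and that of the tree in [18].

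Theorem 1 also applies within other branching schemes. The orbits of the stabilizer of the $k$ variables fixed to 1 are computed in time $\mathrm{qp}(k)n^{O(1)}$. These are the orbits used for 0-setting [18] and orbital fixing [22]. The same bound holds for the exact isomorphism test between subproblems with $k$ fixed variables: encode "fixed to 0" and "fixed to 1" by two nonzero values. Up to the cost of reading the coefficients, it also holds for deciding whether two cuts with $k$ nonzero coefficients are images of each other under $G$.

Finally, consider a linear code of length $k$ and dimension $d$ over $\mathbb F_q$. Up to permutation of its coordinates, it is the orbit under $GL(d,q)$ of the multiset of columns of a generator matrix. Theorem 1 with $n=q^d$ gives a canonical form, and hence an equivalence test, in time $q^{O(d)}2^{(\log k)^{O(1)}}$.

## References

1. Babai, L.: Graph isomorphism in quasipolynomial time. arXiv:1512.03547; extended abstract in Proc. STOC, pp. 684–697, 2016
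2. Babai, L.: Canonical form for graphs in quasipolynomial time: preliminary report. Proc. STOC, pp. 1237–1246, 2019
3. Babai, L., Luks, E.M.: Canonical labeling of graphs. Proc. STOC, pp. 171–183, 1983
4. Babai, L., Luks, E.M., Seress, Á.: Permutation groups in NC. Proc. STOC, pp. 409–420, 1987
5. Cameron, P.J.: Finite permutation groups and finite simple groups. Bull. London Math. Soc. **13**, 1–22 (1981)
6. Dixon, J.D., Mortimer, B.: *Permutation Groups*, Springer, 1996
7. Grohe, M., Neuen, D., Schweitzer, P.: A faster isomorphism test for graphs of small degree. Proc. FOCS, pp. 89–100, 2018
8. Hajiaghayi, M., JafariRaviz, M.: Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399 (2026)
9. Hajiaghayi, M., JafariRaviz, M.: Deterministic graph isomorphism in $n^{o(\log n)}$ time. arXiv:2612.39483 (2026)
10. Jefferson, C., Jonauskyte, E., Pfeiffer, M., Waldecker, R.: Minimal and canonical images. J. Algebra **521**, 481–506 (2019)
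11. Kantor, W.M.: Sylow's theorem in polynomial time. J. Comput. System Sci. **30**, 359–394 (1985)
12. Kantor, W.M., Luks, E.M.: Computing in quotient groups. Proc. STOC, pp. 524–534, 1990
13. Kleidman, P., Liebeck, M.: *The Subgroup Structure of the Finite Classical Groups*, Cambridge University Press, 1990
14. Liebeck, M.W.: On minimal degrees and base sizes of primitive permutation groups. Arch. Math. **43**, 11–15 (1984)
15. Linton, S.: Finding the smallest image of a set. Proc. ISSAC, pp. 229–234, 2004
16. Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. System Sci. **25**, 42–65 (1982)
17. Luks, E.M.: Hypergraph isomorphism and structural equivalence of Boolean functions. Proc. STOC, pp. 652–658, 1999
18. Margot, F.: Pruning by isomorphism in branch-and-cut. Math. Program. **94**, 71–90 (2002)
19. Maróti, A.: On the orders of primitive groups. J. Algebra **258**, 631–640 (2002)
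20. McKay, B.D.: Isomorph-free exhaustive generation. J. Algorithms **26**, 306–324 (1998)
21. Neuen, D.: Hypergraph isomorphism for groups with restricted composition factors. arXiv:2002.06997 (2020)
22. Ostrowski, J., Linderoth, J., Rossi, F., Smriglio, S.: Orbital branching. Math. Program. **126**, 147–178 (2011)
23. Schweitzer, P., Wiebking, D.: A unifying method for the design of algorithms canonizing combinatorial objects. Proc. STOC, 2019; arXiv:1806.07466
24. Seress, Á.: *Permutation Group Algorithms*, Cambridge University Press, 2003
25. Skresanov, S.V.: Polynomial-time isomorphism test for solvable groups with abelian Sylow subgroups. arXiv:2605.26748 (2026)
26. Wiebking, D.: Graph isomorphism in quasipolynomial time parameterized by treewidth. Proc. ICALP, LIPIcs 168, 103:1–103:16, 2020; full version arXiv:1911.11257
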